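# The Sharp Cost of Extra Trials in Multiple-try Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding trials to the multiple-try Metropolis (MTM) algorithm can make it mix more slowly, even per iteration. We determine how large this slowdown can be on finite state spaces, for every non-decreasing locally balanced weight function and for the ordinary weight. With the weight $\min\{1,u\}$, extra trials never reduce the spectral gap by more than a factor of $2$, and this constant is optimal. With any unbounded weight, the gap can follow an arbitrary curve in the number of trials, subject only to the known constraint that the gap per trial is non-increasing. This happens even for strongly unimodal targets on the hypercube. From a warm start the slowdown is always polynomial, and we find its exact order. For example, if $n$ trials with square root weights give relaxation time $T$, the worst warm-start mixing time with more trials has order $n^{1/2}T^{3/2}$.

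## 1 Introduction

Posterior distributions on large model spaces are usually explored with the Metropolis–Hastings (MH) algorithm. The MTM algorithm [13] replaces its single proposal by $N$ trials, which can be evaluated in parallel, and selects one using a weight function. A user with spare processors would like to take $N$ as large as the hardware allows. However, Martino and Louzada [15] observed that a larger $N$ can make the chain stick.

Chang, Lee, Luo, Sang and Zhou [4], and independently Gagnon, Maire and Zanella [6], proposed locally balanced weights [20] as a remedy. For strongly unimodal targets, [4] improves the MH mixing time bound by a factor of $N$, provided that $N$ stays below a threshold that depends on the target. Their experiments show that the choice of balancing function matters when $N$ is large. In variable selection, $\min\{1,u\}$ keeps improving with $N$, whereas $\sqrt u$ and $\max\{1,u\}$ can deteriorate.

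Later general results bound the benefit of extra trials. Pozza and Zanella [18] showed that the spectral gap is at most $N$ times that of MH. Caprio, Power and Wang [2] showed that the gap divided by $N$ is non-increasing, and that the gap tends to zero for ordinary weights on a Gaussian target. Existing guarantees need further assumptions, such as moment conditions on the weights [2] or a bounded Lipschitz log-likelihood [3]. Monotonicity in $N$ is known for iterated sampling importance resampling [11], whose proposals do not depend on the state.

For informed samplers, which correspond to $N=\infty$, it is known that a move can be blocked when the proposed state has a much better neighbor [5, 21]. Our constructions use this mechanism. Bounded balancing functions also appear in the comparison of locally balanced jump processes with MH [14].

We ask the following question, which to our knowledge has not been studied: *if MTM works well with $n$ trials, how badly can it work with $N>n$ trials?* Our answer has three parts.

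1) For bounded weights, the loss is at most a constant on every target. For $\min\{1,u\}$ the best constant is $2$, and no non-decreasing balancing function does better.
2) For unbounded weights, the constraint of [2] is the only constraint on the gap as a function of $N$, even under the unimodality conditions of [4]. We also characterize, up to constants, the possible curves for bounded balancing functions.
3) From a warm start, the loss is determined by the value of the weight function at $nT$, where $T$ is the relaxation time with $n$ trials. Our upper and lower bounds match up to absolute constants.

## 2 Preliminary

### 2.1 Notation

Write $[m]=\{1,\dots,m\}$. Let $\pi$ be a distribution with finite support $\mathcal X$, where $|\mathcal X|\ge2$. Let $\mathbf K$ be an irreducible proposal matrix on $\mathcal X$ with $\mathbf K(x,y)>0$ if and only if $\mathbf K(y,x)>0$, and put
$$r(x,y)=\frac{\pi(y)\mathbf K(y,x)}{\pi(x)\mathbf K(x,y)}.$$
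Rows of $\mathbf K$ may sum to less than one. The missing mass is the probability of a *void* trial, that is, a proposal outside the support. Its ratio is $0$.

For $\tau>1$, let $\mathcal U(p,\tau)$ be the set of distributions on $\{0,1\}^p$ such that every state in the support, other than the unique mode, has a Hamming neighbor at least $p^\tau$ times as probable. For these targets the proposal flips one uniformly chosen coordinate. This corresponds to Conditions (i) and (ii) of [4, Theorem 1], with $t_2=\tau$ and $t_3=t_4=1$.

### 2.2 Multiple-try Metropolis algorithm

Call $h:(0,\infty)\to(0,\infty)$ *admissible* if $h(1)=1$, $h$ is non-decreasing, and $h(u)/u$ is non-increasing. All weight functions below are admissible. Set $h(0)=h(0+)$ and $h^*(u)=uh(1/u)$. Then $h^*$ is non-decreasing, and
$$h(u)\le h(v)\max\{1,u/v\}\qquad(u\ge0,\ v>0).\tag{1}$$
A *balancing function* satisfies $h^*=h$. Every non-decreasing balancing function is admissible after normalization. So is $h(u)=u$, which gives the ordinary weight $\pi(y)$ when $\mathbf K$ is symmetric.

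**Algorithm 1** (one MTM iteration from $x$, in the form of [16]).

1. Draw $y_1,\dots,y_N$ independently from $\mathbf K(x,\cdot)$, and set $W=\sum_i h(r(x,y_i))$.
2. Select $y=y_j$ with probability $h(r(x,y_j))/W$. Stay at $x$ if $W=0$ or $y$ is void.
3. Draw $x_1^\star,\dots,x_{N-1}^\star$ independently from $\mathbf K(y,\cdot)$. With $r=r(x,y)$, set $W^\star=h(1/r)+\sum_i h(r(y,x_i^\star))$.
4. Move to $y$ with probability $\min\{1,\ h^*(r)W/(h(r)W^\star)\}$.

For a balancing function this is the algorithm of [4]. Denote its transition matrix by $\mathbf P_N$, so that $\mathbf P_1$ is MH.

Fix $x\ne y$ with $\mathbf K(x,y)>0$, labeled so that $r=r(x,y)\ge1$. Let $\xi_1,\xi_2,\dots$ and $\xi_1',\xi_2',\dots$ be the weights of independent trials at $x$ and at $y$, respectively. By exchangeability of the trials,
$$\pi(x)\mathbf P_N(x,y)=N\,\mathbb E\min\left\{\frac{\pi(x)\mathbf K(x,y)h(r)}{h(r)+\sum_{i<N}\xi_i},\ \frac{\pi(y)\mathbf K(y,x)h(1/r)}{h(1/r)+\sum_{i<N}\xi'_i}\right\}.$$
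This expression is symmetric in $x$ and $y$, so $\mathbf P_N$ is reversible. For a finite index set $I$, define
$$D(I)=\max\Big\{1+\frac{\sum_{i\in I}\xi_i}{h(r)},\ \ \frac1r+\frac{\sum_{i\in I}\xi_i'}{h^*(r)}\Big\}.\tag{2}$$
In both directions along the edge $\{x,y\}$, we then have
$$\mathbf P_N=Nc_N\,\mathbf P_1,\qquad c_N=c_N(x,y)=\mathbb E\,\frac1{D([N-1])}\le 1.\tag{3}$$

### 2.3 Analysis on mixing time via comparison

For a reversible $\mathbf P$, let $\mathcal E_{\mathbf P}(f)=\frac12\sum_{x,y}\pi(x)\mathbf P(x,y)(f(x)-f(y))^2$. The spectral gap $\mathrm{Gap}(\mathbf P)$ is the minimum of $\mathcal E_{\mathbf P}(f)/\mathrm{Var}_\pi f$ over non-constant $f$, and its inverse is the relaxation time. An inequality between off-diagonal entries of two such matrices, as in Peskun's ordering [17], passes to their gaps. Since $c_N$ is non-increasing, (3) recovers the constraint of [2, Proposition 9]:
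$$N\mapsto \mathrm{Gap}(\mathbf P_N)/N\quad\text{is non-increasing.}\tag{4}$$

Mixing times refer to the lazy chain $(\mathbf I+\mathbf P)/2$. Let $t_B(\mathbf P,\epsilon)$ be the first time at which its total variation distance from $\pi$ is at most $\epsilon$ for every initial law $\mu\le B\pi$. Let $t_{\rm mix}(\mathbf P)$ be the same time for unrestricted $\mu$ and $\epsilon=1/4$. The following is a standard use of weak Poincaré inequalities [1, 19], proved in Appendix A.1.

**Proposition 1.** *Let $\mathbf P,\mathbf P'$ be $\pi$-reversible, with $\mathrm{Gap}(\mathbf P)\ge1/T$. Let $B\ge1$ and $\epsilon\in(0,1)$. Suppose that $\mathbf P(x,y)\le A\,\mathbf P'(x,y)$ for all distinct $x,y$ in a set $G$ with $\pi(G^c)\le\epsilon^2/(B^2T)$. Then*
$$t_B(\mathbf P',\epsilon)\le\lceil 2AT\log(B/\epsilon^2)\rceil.$$

## 3 Main results

### 3.1 A constant loss with bounded weight functions

**Theorem 1.** *Suppose that $H=\sup h<\infty$.*

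*(a) For every target and proposal, all $n\le N$, and all $x\ne y$,*
$$\mathbf P_n(x,y)\le\Big\{\frac nN+\Big(1-\frac nN\Big)\Big(H+\frac1H\Big)\Big\}\mathbf P_N(x,y).$$
*In particular, $h(u)=\min\{1,u\}$ gives $\mathrm{Gap}(\mathbf P_n)\le(2-n/N)\,\mathrm{Gap}(\mathbf P_N)$.*

*(b) If $h$ is a balancing function, $N\ge2$ and $\tau>1$, the supremum of $\mathrm{Gap}(\mathbf P_2)/\mathrm{Gap}(\mathbf P_N)$ over $\bigcup_p\mathcal U(p,\tau)$ is at least $2-2/N$.*

*Sketch of the proof.* We regard the smaller set of trials as a random subset of the larger one. The effect of the omitted trials reduces to a leave-one-out sum, which is at most $H+1/H$. Part (a) is proved in Appendix A.3 and part (b) in Appendix B.2.

**Remark 1.** For bounded $h$, a mixing bound obtained from [4, Theorem 1] for one value $n$ holds, with the same order, for all $N\ge n$. The threshold on $N$ in that theorem therefore need not be estimated from above. As $N\to\infty$, the matrix $\mathbf P_N$ converges to the informed sampler of [20], so part (a) covers that sampler too.

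### 3.2 The possible speed-up curves

Call $N\mapsto\mathrm{Gap}(\mathbf P_N)/\mathrm{Gap}(\mathbf P_1)$ the *speed-up curve*. One might expect it to rise to a single peak and then fall, at least for unimodal targets. This is false.

**Theorem 2.** *Fix $N_0\ge2$, $\tau>1$, and positive numbers $s_1,\dots,s_{N_0}$ such that $s_1=1$ and $s_N/N$ is non-increasing.*

*(a) Let $h$ be unbounded and $\eta>0$. For all large $p$, some $\pi\in\mathcal U(p,\tau)$ satisfies*
$$|p\,\mathrm{Gap}(\mathbf P_N)-s_N|\le\eta\qquad\text{for all }N\le N_0.$$

*(b) Let $h$ be a bounded balancing function, and suppose also that $s_N$ is non-decreasing. For all large $p$, some $\pi\in\mathcal U(p,\tau)$ satisfies*
$$s_N/9\le p\,\mathrm{Gap}(\mathbf P_N)\le6s_N\qquad\text{for all }N\le N_0.$$

*In both cases, $\pi$ is supported on models with at most four variables, and $t_{\rm mix}(\mathbf P_N)$ is within absolute constant factors of $1/\mathrm{Gap}(\mathbf P_N)$ for $N\le N_0$. If $h$ is an unbounded balancing function, the inequality in (a) also holds for some $\pi\in\mathcal U(p,\tau)$ with full support.*

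*Sketch of the proof.* We build several traps, each with two kinds of exit. One kind is blocked once $N$ is large. The other starts downhill and is not blocked. The gap is set by the slowest trap, and we choose the traps so that their minimum follows the prescribed curve. See Appendices B.1 and B.2.

**Remark 2.** Part (a) and (4) determine exactly the closure of the set of speed-up curves on $[N_0]$. Every sequence starting at $1$ and staying close enough to $1$ is allowed, so the values $N=1,\dots,N_0$ can be ranked in any order. On a single target, two trials can be arbitrarily worse than MH while a larger number is arbitrarily better.

**Remark 3.** Part (b) is also a characterization. For bounded $h$, Theorem 1 places every speed-up curve within a factor $H+1/H$ of its running maximum. By (4), that running maximum satisfies the hypotheses of (b).

### 3.3 A sharp mixing time bound from a warm start

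The traps in Theorem 2 have very small probability, so a warm start avoids them. Define
$$\beta_n=\max\{1,nh(0)\},\qquad \Phi_n(T)=1+\frac{h(nT)}{\beta_n}.$$

**Theorem 3.** *Let $h$ be admissible, $n\ge1$ and $T\ge1$.*

*(a) For every target and proposal with $\mathrm{Gap}(\mathbf P_n)\ge1/T$, and all $N\ge n$, $B\ge1$ and $\epsilon\in(0,1)$,*
$$t_B(\mathbf P_N,\epsilon)\le\big\lceil 6\,T\,\Phi_n(B^2T/\epsilon^2)\log(B/\epsilon^2)\big\rceil.$$

*(b) There are a target and a symmetric proposal with $\mathrm{Gap}(\mathbf P_n)\ge1/(1120\,T)$ such that*
$$t_2(\mathbf P_N,1/4)\ge T\,\Phi_n(T)/48\qquad\text{for all }N\ge4n\log(2h(nT)).$$

*Sketch of the proof.* Under $\pi$, the mean MH ratio of a trial is at most one. Outside a set of probability $1/T$, the largest of $n$ weights therefore has mean $O(h(nT))$. This quantity replaces $H$ in the comparison behind Theorem 1. The lower bound uses two modes joined by a bridge that extra trials block. See Appendices A.3 and B.3.

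By (1), $\Phi_n(CT)\le C\Phi_n(T)$ for $C\ge1$. The worst warm-start mixing time thus has order exactly $T\Phi_n(T)$. The four weights studied in [4] compare as follows.

| $h(u)$ | Worst ratio $\mathrm{Gap}(\mathbf P_n)/\mathrm{Gap}(\mathbf P_N)$ over all $n\le N$ | Order of the worst $t_2(\mathbf P_N,1/4)$, given $n$ and $T$ |
|---|---|---|
| $\min\{1,u\}$ | $2$ | $T$ |
| $\sqrt u$ | $\infty$ | $n^{1/2}T^{3/2}$ |
| $\max\{1,u\}$ | $\infty$ | $T^2$ |
| $u$ (ordinary) | $\infty$ | $nT^2$ |

**Remark 4.** Take $n=1$. From a fixed warm start, MTM with any admissible weight and any number of trials mixes in $O(T^2)$ steps, where $T$ is the relaxation time of MH. This includes the ordinary weight, although its gap can be arbitrarily smaller than that of MH.

### 3.4 Choice of the number of trials

For $\min\{1,u\}$, the gain on each edge can be found up to a constant. Let $\alpha(x)=\sum_z\mathbf K(x,z)\min\{1,r(x,z)\}$ be the MH acceptance probability at $x$.

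**Proposition 2.** *Let $h(u)=\min\{1,u\}$. For all $N$ and all $x\ne y$ with $\mathbf K(x,y)>0$,*
$$\frac13\le\frac{\mathbf P_N(x,y)}{\mathbf P_1(x,y)\min\{N,\,1/\alpha(x),\,1/\alpha(y)\}}\le2.$$

The proof is in Appendix A.3. If $\mathrm{Gap}(\mathbf P_1)\ge1/T$ and $\pi\{\alpha>1/N\}\le\epsilon^2/(B^2T)$, Proposition 1 then gives
$$t_B(\mathbf P_N,\epsilon)\le\lceil6(T/N)\log(B/\epsilon^2)\rceil.$$
This factor-$N$ improvement needs no unimodality. With this weight, the gain on an edge grows linearly until $N$ reaches the inverse acceptance probability of its endpoints, and it then stays constant up to a bounded factor.

## 4 Discussion

The worst-case cost of extra trials depends on how the weight function grows, and local balance alone does not bound it. This agrees with the robustness of $\min\{1,u\}$ reported in [4], and with the use of thresholded weights in [21].

Our results count iterations and concern worst cases. They do not order hitting times from a particular initial state, and an unbounded weight may be the better choice on a given target. In Theorem 2, $N_0$ is fixed before $p$, and the targets are constructed directly. It remains open which curves arise from posteriors of a specific model, such as linear regression. The best constant in Theorem 1 for a fixed $n\ge3$ is also open.

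## References

[1] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 2022.

[2] R. Caprio, S. Power, A. Q. Wang. Analysis of Multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409.

[3] G. Carigi, N. E. Glatt-Holtz, C. F. Mondaini, G. Senn. On the mixing properties of some preconditioned multiproposal Markov Chain Monte Carlo algorithms. arXiv:2607.04466.

[4] H. Chang, C. J. Lee, Z. T. Luo, H. Sang, Q. Zhou. Rapidly mixing multiple-try Metropolis algorithms for model selection problems. *NeurIPS*, 2022.

[5] H. Chang, Q. Zhou. Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

[6] P. Gagnon, F. Maire, G. Zanella. Improving multiple-try Metropolis with local balancing. *J. Mach. Learn. Res.*, 2023.

[7] A. Greenbaum, V. Pták, Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.

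[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[9] J. D. Esary, F. Proschan, D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 1967.

[10] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[11] P. Laitinen, M. Vihola. Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220.

[12] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[13] J. S. Liu, F. Liang, W. H. Wong. The multiple-try method and local optimization in Metropolis sampling. *J. Amer. Statist. Assoc.*, 2000.

[14] S. Livingstone, G. Vasdekis, G. Zanella. Foundations of locally-balanced Markov processes. Preprint, 2025.

[15] L. Martino, F. Louzada. Issues in the multiple try Metropolis mixing. *Comput. Statist.*, 2017.

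[16] S. Pandolfi, F. Bartolucci, N. Friel. A generalization of the multiple-try Metropolis algorithm for Bayesian estimation and model selection. *AISTATS*, 2010.

[17] P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, 1973.

[18] F. Pozza, G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

[19] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.

[20] G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.*, 2020.

[21] Q. Zhou, J. Yang, D. Vats, G. O. Roberts, J. S. Rosenthal. Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. B*, 2022.

# Appendices

Appendix A proves the comparison bounds. Appendix B constructs the targets for Theorems 1(b), 2 and 3(b). The form of Theorem 2 is borrowed from the theorem on GMRES convergence curves in [7], though the proofs are unrelated.

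## A Comparing different numbers of trials

### A.1 Proof of Proposition 1

Let $f_t$ be the density with respect to $\pi$ of the lazy $\mathbf P'$ chain at time $t$, and let $V_t=\mathrm{Var}_\pi f_t$. Then $0\le f_t\le B$ and $V_0\le B$. The lazy matrix has spectrum in $[0,1]$, so $V_t-V_{t+1}\ge\mathcal E_{\mathbf P'}(f_t)/2$.

Ordered pairs with an endpoint outside $G$ have total mass at most $2\pi(G^c)$ under $\pi(x)\mathbf P(x,y)$. Hence
$$V_t\le T\mathcal E_{\mathbf P}(f_t)\le AT\mathcal E_{\mathbf P'}(f_t)+TB^2\pi(G^c)\le2AT(V_t-V_{t+1})+\epsilon^2.$$
Since $V_t$ is non-increasing, it follows that $(V_t-\epsilon^2)_+\le Be^{-t/(2AT)}$. At the stated time, $V_t\le2\epsilon^2$, and the total variation distance is at most $\sqrt{V_t}/2\le\epsilon$. ∎

### A.2 A subsampling inequality

**Lemma 1.** *Let $m\ge1$ and $z_1,\dots,z_n\in[0,m]$, and put $S=\sum_jz_j$. Then*
$$\sum_{j=1}^n\frac{z_j}{\max\{1,S-z_j\}}\le m+\frac1m.$$

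*Proof.* Assume that $S>0$ and that $z_1$ is the largest term. If $z_1\le S/2$, every denominator is at least $S/2$, so the sum is at most $2$.

Otherwise $\sigma=S-z_1<z_1$, and $S-z_j\ge z_1$ for $j\ge2$. The sum is then at most
$$\frac{z_1}{\max\{1,\sigma\}}+\frac{\sigma}{\max\{1,z_1\}}\le v+\frac1v,\qquad v=\frac{\max\{1,z_1\}}{\max\{1,\sigma\}}\in[1,m].$$
The function $v+1/v$ is increasing on $[1,\infty)$. ∎

In the notation of (2), for an index set $J$ of size $n$, put
$$m_J=\max\Big\{1,\ \beta_n^{-1}\max_{j\in J}\max\{\xi_j,\xi_j'\}\Big\}.$$

**Lemma 2.** *For every admissible $h$, every edge, and all $n\le N$,*
$$nc_n\le\Big\{\frac nN+\Big(1-\frac nN\Big)\mathbb E\Big(m_{[n]}+\frac1{m_{[n]}}\Big)\Big\}Nc_N.$$

*Proof.* Assume $n<N$. Fix the values of $(\xi_i,\xi_i')_{i<N}$ and write $D=D([N-1])$. If the first entry of (2) attains the maximum in $D$, put $\zeta_i=\xi_i/h(r)$ for all $i$. Otherwise put $\zeta_i=\xi_i'/h^*(r)$. In either case, for every $I\subseteq[N-1]$,
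$$D\le D(I)+\sum_{j\in[N-1]\setminus I}\zeta_j.$$

Let $\operatorname{avg}_I$ and $\operatorname{avg}_J$ denote averages over subsets of $[N-1]$ of sizes $n-1$ and $n$. Each $I$ omits $N-n$ indices. The map $(I,j)\mapsto(I\cup\{j\},j)$ is a bijection from pairs with $j\notin I$ to pairs with $j\in J$. Therefore
$$D\operatorname{avg}_I\frac1{D(I)}\le1+\frac{N-n}{n}\operatorname{avg}_J\sum_{j\in J}\frac{\zeta_j}{D(J\setminus\{j\})}.\tag{5}$$

Every weight is at least $h(0)$, and $h(r),h^*(r)\ge1$. For $|I|=n-1$, this gives
$$h(r)D(I)\ge h(r)+\sum_{i\in I}\xi_i\ge\max\Big\{\beta_n,\sum_{i\in I}\xi_i\Big\},$$
$$h^*(r)D(I)\ge\max\Big\{1,\ h(1/r)+\sum_{i\in I}\xi'_i\Big\}\ge\max\Big\{\beta_n,\sum_{i\in I}\xi_i'\Big\}.$$
Apply Lemma 1 to $(\xi_j/\beta_n)_{j\in J}$ or $(\xi_j'/\beta_n)_{j\in J}$, as appropriate. It bounds the inner sum in (5) by $m_J+1/m_J$.

Put $\Psi=\operatorname{avg}_J(m_J+1/m_J)$. Dividing (5) by $D$ and taking expectations gives
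$$c_n\le c_N+\frac{N-n}n\,\mathbb E[\Psi/D].$$
Harris's inequality [8, 9] states that a bounded non-decreasing function and a bounded non-increasing function of independent real random variables have non-positive covariance. Here $\Psi$ is non-decreasing and $1/D$ is non-increasing in each weight, so $\mathbb E[\Psi/D]\le c_N\,\mathbb E\Psi$. Multiplying by $n$ completes the proof. ∎

### A.3 Proofs of Theorem 1(a), Theorem 3(a) and Proposition 2

*Theorem 1(a).* We have $1\le m_{[n]}\le H$. Apply Lemma 2 and (3). ∎

*Theorem 3(a).* Let $\rho(x)=\sum_z\mathbf K(x,z)r(x,z)$ be the mean ratio of a trial at $x$. Then
$$\sum_x\pi(x)\rho(x)=\sum_{x,z}\pi(z)\mathbf K(z,x)\le1.$$
Put $s=B^2T/\epsilon^2$ and $G=\{\rho\le s\}$. Markov's inequality gives $\pi(G^c)\le1/s$.

Let $x,y\in G$ be distinct neighbors. Let $\Sigma$ be the sum of the ratios of the first $n$ trials at $x$ and the first $n$ trials at $y$, so that $\mathbb E\Sigma\le2ns$. By (1), each of the corresponding weights is at most $h(ns)(1+\Sigma/(ns))$. Hence
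$$\mathbb E\big(m_{[n]}+1/m_{[n]}\big)\le2+3h(ns)/\beta_n\le3\Phi_n(s).$$
Lemma 2 gives $\mathbf P_n(x,y)\le3\Phi_n(s)\mathbf P_N(x,y)$. Now apply Proposition 1. ∎

*Proposition 2.* Here $h(r)=h^*(r)=1$, $\mathbb E\xi_i=\alpha(x)$ and $\mathbb E\xi_i'=\alpha(y)$. Since $D([N-1])\le1+\sum_{i<N}(\xi_i+\xi_i')$, Jensen's inequality gives
$$Nc_N\ge\big(1/N+\alpha(x)+\alpha(y)\big)^{-1},$$
which implies the lower bound. For the upper bound, exchangeability and Lemma 1 give
$$N\alpha(x)c_N\le\mathbb E\sum_{j=1}^N\frac{\xi_j}{\max\{1,\sum_{i\in[N]\setminus\{j\}}\xi_i\}}\le2.$$
Likewise $N\alpha(y)c_N\le2$, and $c_N\le1$ by (3). ∎

## B Constructions

### B.1 Unimodal targets with prescribed traps

Assume that $h$ is either unbounded or a bounded balancing function. For $Z\sim\mathrm{Bin}(N-1,q)$, define
$$\kappa_N(q)=\begin{cases}(1-q)^{N-1}&\text{if }h\text{ is unbounded},\\ \mathbb E[1/\max\{1,Z\}]&\text{if }h\text{ is bounded}.\end{cases}$$
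For $\gamma,c\ge0$, let $\Lambda(\gamma,c)$ be the smaller eigenvalue of
$$\begin{pmatrix}\gamma+c&-\gamma\\-1&2\end{pmatrix}.\tag{6}$$
Replacing both off-diagonal entries by $-\sqrt\gamma$ leaves the eigenvalues unchanged. Thus $\Lambda$ is continuous, non-decreasing in $c$, and at most $\gamma+c$. Direct calculation gives $\Lambda(\gamma,1)=1$ and $\Lambda(0,c)=\min\{c,2\}$.

**Lemma 3.** *Fix $N_0$, $\tau>1$, $\eta>0$, and a finite nonempty family of triples $(\gamma_j,d_j,q_j)$, where $\gamma_j>0$, $d_j$ is a positive integer, and $q_j\in(0,1)$. For all large $p$, some $\pi\in\mathcal U(p,\tau)$, supported on models with at most four variables, satisfies*
$$\Big|\frac pN\mathrm{Gap}(\mathbf P_N)-\min\Big\{1,\ \min_j\Lambda\big(\gamma_j,d_j\kappa_N(q_j)\big)\Big\}\Big|\le\eta$$
*for all $N\le N_0$. For these $N$, the product $t_{\rm mix}(\mathbf P_N)\,\mathrm{Gap}(\mathbf P_N)$ lies between two positive absolute constants.*

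*Proof.* We choose a large number $L\ge N_0$, then a large $p$, and finally a large $R\ge\max\{L,p^\tau\}$. If $h$ is unbounded, take $R'\ge R$ with $h(R')\ge Lh^*(R)$. Otherwise take $R'=R$, so that $h(R')=h^*(R)$.

**Step 1: the target.** Identify states with subsets of $[p]$. For each $j$, reserve two coordinates $a=a_j$ and $b=b_j$, and sets $U_j$ and $V_j$ of sizes $d_j$ and $\lceil\gamma_jL\rceil$. All reserved coordinates are distinct. For large $p$, we can choose sets $I_j$ of $\lfloor q_jp\rfloor$ unreserved coordinates. These sets may overlap.

The support consists of the following states, for all $j$, $u\in U_j$, $v\in V_j$ and $i\in I_j$.

| State | Unnormalized mass | Neighbors of higher mass |
|---|---|---|
| $\{a,b\}$ | $1$ | $\{a,b,u\}$, $u\in U_j$ |
| $\{a,b,u\}$ | $R$ | $\{a,b,u,i\}$, $i\in I_j$ |
| $\{a,b,u,i\}$ | $RR'$ | $\{b,u,i\}$ |
| $\{b,u,i\}$ | $R^2R'$ | $\{u,i\}$ |
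| $\{u,i\}$ | $R^3R'$ | $\{i\}$ |
| $\{i\}$ | $R^4R'$ | $\emptyset$ |
| $\{a,b,v\}$ | $1/L$ | $\{a,b\}$ and $\{b,v\}$ |
| $\{b,v\}$ | $R$ | $\{v\}$ |
| $\{v\}$ | $R^2$ | $\emptyset$ |
| $\emptyset$ | $R^5R'$ | none |

Checking the single deletions from each state shows that the table lists every edge inside the support. Every uphill ratio is at least $L$. Every state except $\emptyset$ has an uphill ratio of at least $R$, so $\pi\in\mathcal U(p,\tau)$.

Call the states $\{a,b,u\}$ *hubs*. Every other state has at most $d=\max\{2,\max_jd_j\}$ higher neighbors.

**Step 2: the factors $c_N$.** Write $o(1)$ for errors that vanish as $p\to\infty$ and then $L\to\infty$, uniformly in $R$, in the edge, and in $N\le N_0$. A downhill or void trial has weight at most $h(1/L)$. Such trials contribute at most
$$N_0h(1/L)/h(L)=o(1)$$
to the first entry of (2), because either $h(L)\to\infty$ or $h(1/L)/h(L)=1/L$. Together with the term $1/r$, they contribute at most $N_0/L$ to the second entry, because $h^*(r)\ge Lh(1/L)$. At a state that is not a hub, the probability of drawing any uphill trial is at most $N_0d/p$.

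There are three kinds of edge.

- If neither endpoint is a hub, these estimates give $c_N=1+o(1)$.
- On an uphill edge from a hub, the first entry of (2) is at most $N$, so $c_N\ge1/(2N_0)$ for large $p$. The sum of these factors over $i\in I_j$ therefore exceeds $2$ for large $p$.
- On an edge from $\{a,b\}$ to a hub, the second entry is $Zh(R')/h^*(R)+o(1)$, where $Z\sim\mathrm{Bin}(N-1,|I_j|/p)$. The choice of $R'$ gives $c_N=\kappa_N(q_j)+o(1)$.

**Step 3: the gap.** Let $\mathbf A$ be the restriction of $(p/N)(\mathbf I-\mathbf P_N)$ to $\mathcal X\setminus\{\emptyset\}$, and let $\lambda$ be its smallest eigenvalue. If $f(\emptyset)=0$, the Cauchy–Schwarz inequality gives $\pi(\emptyset)\,\mathbb E_\pi f^2\le\mathrm{Var}_\pi f\le\mathbb E_\pi f^2$. Hence
$$\lambda\le(p/N)\,\mathrm{Gap}(\mathbf P_N)\le\lambda/\pi(\emptyset).\tag{7}$$

Fix $L$ and $p$, and let $R\to\infty$ along a subsequence on which all factors $c_N$ converge. Then $\pi(\emptyset)\to1$. By (3), for neighboring states,
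$$\mathbf A(x,y)=-c_N(x,y)\min\{1,\pi(y)/\pi(x)\}.$$
All downhill entries vanish in the limit, except those from $\{a,b\}$ to $\{a,b,v\}$. The limit of $\mathbf A$ is therefore block triangular.

For each $j$, one block consists of $\{a,b\}$ and the states $\{a,b,v\}$. All other blocks are single states. Their diagonal entries are at least $2$ at hubs and equal $1+o(1)$ elsewhere.

The $j$th block is irreducible and invariant under permutations of $V_j$. By the Perron–Frobenius theorem [10], its smallest eigenvalue is simple with a positive eigenvector, which must then be constant in $v$. On such vectors the block acts as (6), up to $o(1)$ errors, with $\gamma=\gamma_j$ and $c=d_j\kappa_N(q_j)$. Continuity of eigenvalues and (7) prove the assertion about the gap.

**Step 4: the mixing time.** The mean hitting times of $\emptyset$ under $\mathbf P_N$ form the vector $(p/N)\mathbf A^{-1}\mathbf 1$. In the limit, $\mathbf A^{-1}\mathbf 1$ gives the mean absorption times of a continuous-time chain that visits at most six blocks, at most one of which has more than one state.

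This chain spends mean time at most $1/\lambda$ in a single-state block. In a larger block, it spends at most the largest row sum of the inverse of the reduced $2\times2$ matrix. That row sum is at most the trace divided by the determinant, and hence at most $2/\lambda$. For large $R$, all mean hitting times are thus at most $8/\mathrm{Gap}(\mathbf P_N)$.

By Markov's inequality, the lazy chain has hit $\emptyset$ by time $\lceil128/\mathrm{Gap}(\mathbf P_N)\rceil$ with probability at least $7/8$. Started from $\emptyset$, its distance from $\pi$ never exceeds $1-\pi(\emptyset)\le1/8$. This bounds $t_{\rm mix}$ from above. The lower bound is the standard inequality $t_{\rm mix}(\mathbf P)\ge(2/\mathrm{Gap}(\mathbf P)-1)\log2$ for the lazy chain [12, Theorem 12.5]. ∎

### B.2 Proofs of Theorem 1(b) and Theorem 2

*Theorem 1(b).* Apply Lemma 3 to the single triple $(\gamma,1,q)$, with $\gamma$ close to $0$ and $q$ close to $1$. We have $\kappa_2(q)=1$, and $\kappa_N(q)\to1/(N-1)$ as $q\to1$. Thus $p\,\mathrm{Gap}(\mathbf P_2)$ and $p\,\mathrm{Gap}(\mathbf P_N)$ can be made arbitrarily close to $2$ and $N/(N-1)$. ∎

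*Theorem 2(a).* Put $g_j=s_j/j$. After multiplying $s_2,\dots,s_{N_0}$ by a number slightly below one, we may assume $g_j<1$ for $j\ge2$. For a large integer $m$ and $j=2,\dots,N_0$, take
$$\gamma_j=\frac{g_j(2-g_j)}{1-g_j},\qquad d_j=m^{j-2},\qquad q_j=1-\frac1m.$$
The characteristic equation of (6) gives $\Lambda(\gamma_j,0)=g_j$. Moreover, $d_j\kappa_N(q_j)=m^{j-1-N}$.

If $j>N$, the $j$th term in Lemma 3 is at least $\Lambda(\gamma_j,1)=1$. If $j\le N$, it tends to $g_j$ as $m\to\infty$. The minimum in Lemma 3 therefore tends to $\min_{j\le N}g_j=s_N/N$, as required. ∎

*Theorem 2(b).* For $j\in[N_0]$, take $\gamma_j=s_j/j\le1$, $d_j=1$ and $q_j=1/(2s_j)$. For $\gamma,c\le1$, the determinant and trace of (6) give
$$(\gamma+c)/4\le\Lambda(\gamma,c)\le\gamma+c.$$
Jensen's inequality and the bound $\mathbb E[1/(1+Z)]\le1/(Nq)$ give $1/(1+Nq)\le\kappa_N(q)\le2/(Nq)$. Hence
$$\frac14\Big(\frac{Ns_j}j+\frac12\min\{N,2s_j\}\Big)\le N\Lambda\big(\gamma_j,\kappa_N(q_j)\big)\le\frac{Ns_j}j+4s_j.$$
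If $j\le N$, then $Ns_j/j\ge s_N$. If $j>N$, then $\min\{N,2s_j\}\ge s_N$. The left side is thus always at least $s_N/8$, while the right side equals $5s_N$ at $j=N$. Since $N\ge s_N$, Lemma 3 with small $\eta$ finishes the proof. ∎

*Full support.* Let $h$ be an unbounded balancing function, and start from the target of part (a). Let $\mathcal L_k$ be the set of states at Hamming distance $k$ from its support. Given $\delta\in(0,1)$, assign a common positive mass to the states of $\mathcal L_k$, successively for $k=1,2,\dots$. Choose it so small that every move from $\mathcal L_k$ to $\mathcal L_{k-1}$ has ratio at least $1/\delta$ and weight at least $w_k/\delta$. Here $w_k\ge1$ bounds all trial weights at states of $\mathcal L_{k-1}$, and it can be fixed in advance because downhill weights are at most one. For $\delta\le p^{-\tau}$, the normalized target lies in $\mathcal U(p,\tau)$.

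Let $\delta\to0$. Moves from $\mathcal L_k$ to $\mathcal L_{k+1}$ have total probability at most $N\delta$. By (2) and (3), the transition probabilities within $\mathcal L_0$ converge to the original ones.

From $\mathcal L_k$ with $k\ge1$, some trial lies in $\mathcal L_{k-1}$ with probability at least $1-(1-1/p)^N$. All other trials have weight at most one, so a trial in $\mathcal L_{k-1}$ is then selected with probability tending to one. It is accepted once $N\delta\le1$, because $W\ge W^\star$.

Every subsequential limit of $\mathbf P_N$ is therefore block triangular. One block is the original chain, and the others have row sums at most $(1-1/p)^N$. If $g$ is the original gap, every limit of the new gap lies between $\min\{g,\,1-(1-1/p)^N\}$ and $g$. As $p\to\infty$, we have $p\{1-(1-1/p)^N\}\to N\ge s_N$. Starting from (a) with error $\eta/2$ proves the claim. ∎

### B.3 Proof of Theorem 3(b)

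We first record a bottleneck bound. Suppose that $\pi(S)=1/2$, and let $Q=\sum_{x\in S,\,y\notin S}\pi(x)\mathbf P_N(x,y)$. Started from $\pi(\cdot\mid S)$, the lazy chain has law at most $2\pi$ at all times. It leaves $S$ at any given step with probability at most $Q$, so
$$t_2(\mathbf P_N,1/4)\ge1/(4Q).\tag{8}$$

Put $w=h(nT)\ge1$. If $w<\beta_n$, then $\Phi_n(T)<2$. In this case take two equally likely states, and let $\mathbf K$ switch with probability $1/(2T)$ and hold otherwise. All weights equal one, so $\mathbf P_N=\mathbf K$. The gap is $1/T$, and (8) gives $t_2(\mathbf P_N,1/4)\ge T$, which suffices.

**The target.** Now assume $w\ge\beta_n$. Put $k=\lceil\beta_n\rceil$, so that $k\le n$ and $k\le2\beta_n\le2w$. Take two sets $Y,Y'$ of $n$ vertices each, joined by a $k$-regular bipartite graph whose edges we call *middle edges*. Join a further vertex $o$ to all of $Y$, and a vertex $o'$ to all of $Y'$.

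Let $M=n+1$. Each edge is proposed with probability $1/M$, and the remaining trials are void. Give $o$ and $o'$ unnormalized mass $1$, and every other vertex mass $1/(nT)$. The common probability $\nu$ of a vertex in $Y\cup Y'$ satisfies
$$\frac1{4nT}\le\nu\le\frac1{nT}.$$

**The gap with $n$ trials.** On an edge from $y\in Y$ to $o$, the second entry of (2) is at most $n/(nT)\le1$. The $n-1$ weights at $y$ have total mean at most $w+k+nh(0)\le5w$. Jensen's inequality gives $c_n\ge1/6$. The same holds for the edges at $o'$.

On a middle edge, no trial equals $o$ or $o'$ with probability $(1-1/M)^{2(n-1)}\ge e^{-2}$. Given this event, the total weight at each endpoint has mean at most $k+nh(0)\le2k$. Hence $c_n\ge e^{-2}/(1+4k)\ge1/(40k)$.

For a function $f$, let $F_1$ be the sum of its squared increments over the edges at $o$ and $o'$. Let $F_2$ be $1/k$ times the corresponding sum over the middle edges. Since $n/M\ge1/2$,
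$$\mathcal E_{\mathbf P_n}(f)\ge\nu(F_1+F_2)/80.$$
Averaging over the $nk$ paths of length three from $o$ to $o'$ gives
$$(f(o)-f(o'))^2\le3(F_1+F_2)/n\le12T\nu(F_1+F_2).$$
Using $\pi(Y'\cup\{o'\})=1/2$, we obtain
$$\mathrm{Var}_\pi f\le\mathbb E_\pi(f-f(o))^2\le2\nu F_1+(f(o)-f(o'))^2\le1120\,T\,\mathcal E_{\mathbf P_n}(f).$$

**The bottleneck with $N$ trials.** On a middle edge, $D([N-1])\ge1+wZ$, where $Z\sim\mathrm{Bin}(N-1,1/M)$ counts the trials equal to $o$. Separating the event $Z=0$ and using $\mathbb E[1/(1+Z)]\le M/N$ gives
$$\frac NMc_N\le\frac NMe^{-(N-1)/M}+\frac2w\le2e^{-N/(2M)}+\frac2w.$$
For $N\ge4n\log(2w)$, the right side is at most $3/w$. Taking $S=Y\cup\{o\}$ and noting that $\Phi_n(T)\le2w/\beta_n$, we get
$$Q\le nk\nu\cdot\frac3w\le\frac{6\beta_n}{Tw}\le\frac{12}{T\Phi_n(T)}.$$
The result follows from (8). ∎
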